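\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Risk Bounds for Minimum Norm\\ Least Squares under the Spike Covariance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
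\maketitle

\begin{abstract}
Mahdaviyeh and Naulet bounded the risk of the minimum norm least squares estimator when $d/n\to\infty$ and the covariance matrix has finitely many large spikes. We give a self-contained proof of their almost-sure theorem in about two pages. The bias and the variance each follow in a few lines from lower bounds on $\X^T\X$ and $\X\X^T$. These two bounds are a single elementary inequality, applied to the rows and then to the columns of the design. No sample eigenvector and no largest singular value has to be estimated. The argument sharpens their rates, and it also gives their non-asymptotic theorem, with fourth moments in place of sub-gaussian tails.
\end{abstract}

\section{Introduction}

A predictor can fit noisy data exactly and still predict well. The basic example is the \textit{minimum norm least squares} (MNLS) estimator in a linear model with more parameters $d$ than observations $n$ \citep{BLLT,HMRT}. \citet{MN} studied it in the \textit{High Dimensional Low Sample Size} (HDLSS) regime, where $d/n\to\infty$ and a few population eigenvalues are much larger than $d/n$. Their main theorem gives almost-sure rates for the bias and the variance, assuming only four moments. Their proof goes through the consistency of principal component analysis.

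We show that principal components can be left out. Apart from the smallest singular value of the design, all that one needs is a one-sided comparison of the population and sample covariance matrices,
\[
\Sigma\preceq 2\hat\Sigma+\tau I,\qquad \tau=O(d/n).
\]
On the null space of the design this inequality bounds the bias. Multiplied on both sides by the pseudo-inverse of the design, it bounds the variance.

The rest of this section gives the model and reviews earlier work. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} compares them and their proofs with those already known. The proofs are in Section~\ref{sec:proofs}, and the one probabilistic inequality they use is proved in Appendix~\ref{app}.

\subsection{Set up and assumptions}

We observe an $n\times d$ design $\X$ with rows $X_1,\dots,X_n$, where $d>n$, and responses $\bm Y=\X\theta+\bm\xi$. The noise $\bm\xi$ is independent of $\X$ and has mean zero and covariance $\sigma^2I$. The rows have covariance $\Sigma=U\Lambda U^T$, where $U=(u_1,\dots,u_d)$ is orthogonal and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$. The sample covariance matrix is $\hat\Sigma=\X^T\X/n$.

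The MNLS estimator is $\hat\theta=\X^\dagger\bm Y$, where $\dagger$ denotes the Moore--Penrose inverse. Let $\Pi=I-\X^\dagger\X$ be the orthogonal projector onto $\ker\X$. Since $\hat\theta-\theta=-\Pi\theta+\X^\dagger\bm\xi$, the prediction risk $R(\theta)=\EE[\|\Sigma^{1/2}(\hat\theta-\theta)\|^2\mid\X]$ equals $B(\theta)^2+V$, with
\[
B(\theta)=\|\Sigma^{1/2}\Pi\theta\|,\qquad
V=\sigma^2\|\Sigma^{1/2}\X^\dagger\|_F^2=\frac{\sigma^2}{n}\Tr(\hat\Sigma^\dagger\Sigma).
\]
The benchmark is the risk of the null estimator, $\Var(X_1^T\theta)=\theta^T\Sigma\theta$.

\begin{assumption}[Distribution of the design]\label{ass:design}
$\X=\Z\Lambda^{1/2}U^T$, where the entries of $\Z$ are i.i.d.\ with mean $0$, variance $1$ and fourth moment at most a constant $\kappa\ge3$.
\end{assumption}

This is the weaker of the two distributional assumptions of \citet{MN}. The designs for different $n$ may be coupled in any way.

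\subsection{Spike model and HDLSS regime}

In asymptotic statements, $d$, $\Sigma$, $\theta$ and $\sigma$ may depend on $n$.

\begin{assumption}[HDLSS]\label{ass:hdlss}
There is a fixed integer $\bar m\ge1$ such that, as $n\to\infty$,
\[
\frac dn\to\infty,\qquad \eps_n:=\frac{d}{n\lambda_{\bar m}}\to0,\qquad
\lambda_{\bar m+1}=O(1),\qquad \frac1{\lambda_d}=O(1).
\]
\end{assumption}

The HDLSS assumption of \citet{MN} implies this one. We drop their requirements that the eigenvalues be distinct, that $\lambda_{\bar m+1}$ and $\lambda_d$ converge, and that the ratios of consecutive spikes have limits.

\subsection{Related work}\label{sec:related}

The rates in Theorem~\ref{thm:as} are known in other settings. \citet{TB} obtain them with high probability for sub-gaussian designs, as a case of sharp bounds for ridge regression with a general spectrum. \citet{LS} give a geometric proof of such bounds, and extend it to designs with about $\log n$ moments. \citet{BSW} prove related bounds in factor regression. Recent work treats other norms, again by splitting the features into two blocks \citep{BS,ALSS}.

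The closest argument to ours is that of \citet{CL}, for Gaussian designs. They use essentially the same two facts about $\X$: a bound on its smallest singular value, and a lower bound on $\|\X v\|$ over a cone. They apply the second to $v=\hat\theta-\theta$ and obtain a loss of order $(\|\theta\|^2\sum_{j\ge cn}\lambda_j+\|\bm\xi\|^2)/n$ for arbitrary noise. This does not give the theorem considered here. The bias term lacks the factor $\delta+\eps_n$ in \eqref{eq:asbias}, and the noise term stays of order $\sigma^2$. Our observation is that the same two facts are enough for the full theorem.

Several ingredients are borrowed. Bounding $\|\Sigma^{1/2}\Pi\|$ through a regularized sample covariance is standard for the Nystr\"om method \citep{RCR}. Using that bound twice is the error doubling trick of kernel interpolation \citep{Sch}. Proposition~\ref{pro:tail} is, up to constants, the dimension-free form of the lower tail bound of \citet{Oli} given by \citet[Proposition~4]{Zhi}. We prove it by their method of Gaussian smoothing, which Oliveira adapted from \citet{AC}. The use of a logarithm as a soft truncation also follows Audibert and Catoni.

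\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a\vee b$ for $\max\{a,b\}$. The relation $A\preceq A'$ means that $A'-A$ is positive semi-definite. The projector onto the span of $u_1,\dots,u_m$ is $P_{\le m}$, and $P_{>m}=I-P_{\le m}$.

\section{Main results}\label{sec:main}

\subsection{Almost-sure bounds on the risk}

For $0\le\delta<1$, consider the parameters that put at most a fraction $\delta$ of their squared norm outside the spikes,
\[
\cA(\bar m,\delta)=\{\theta\in\Reals^d\setminus\{0\}:\ \|P_{>\bar m}\theta\|^2\le\delta\|\theta\|^2\}.
\]

\begin{theorem}\label{thm:as}
Under Assumptions~\ref{ass:design} and~\ref{ass:hdlss} there is a non-random constant $K$ such that almost surely, for all large $n$ and all $0\le\delta<1$,
\begin{align}
\sup_{\theta\in\cA(\bar m,\delta)}\frac{B(\theta)^2}{\Var(X_1^T\theta)}
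&\le\frac{K}{1-\delta}\,\eps_n(\delta+\eps_n),\label{eq:asbias}\\
V&\le K\sigma^2\Big(\frac{\bar m}{n}+\frac nd\Big).\label{eq:asvar}
\end{align}
If moreover $\sigma^2=O(\lambda_{\bar m})$, then for fixed $\delta<1$ and $L>0$, almost surely $R(\theta)=o(\Var(X_1^T\theta))$, uniformly over $\theta\in\cA(\bar m,\delta)$ with $\|\theta\|\ge L$.
\end{theorem}

\begin{remark}
This contains Theorem~1 of \citet{MN}. They work with $\lambda_1\asymp\lambda_{\bar m}$ (see Section~\ref{sec:conv}), and their bias bound is \eqref{eq:asbias} with $\frac1n\vee\frac{d}{n\lambda_1}$ in place of $\eps_n\asymp\frac{d}{n\lambda_1}$. Their variance bound is
\[
\frac{\sigma^2\bar m}{n}\Big\{1+o(1)+O\Big(\sqrt{\tfrac{n\lambda_1}{d}\big(1\vee\tfrac{\lambda_1}{d}\big)}\Big)\Big\}+O\Big(\frac{\sigma^2n}{d}\Big),
\]
which follows from \eqref{eq:asvar} because the square root diverges. For the last assertion they require $\sigma^2=o(d/n)$, which implies $\sigma^2=o(\lambda_{\bar m})$, and an upper bound on $\lambda_1$, which we do not need.
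\end{remark}

\subsection{Non-asymptotic bounds}

The same lemmas apply to any spectrum at a fixed sample size.

\begin{theorem}\label{thm:fs}
Let Assumption~\ref{ass:design} hold, let $t>0$ and $C=3600\kappa$, and put
\[
\eta_m=\frac{m\vee t}{n}\vee\frac{d\lambda_{m+1}}{n\lambda_1},\qquad
\tau_m=\lambda_1\min\{1,C\eta_m\},\qquad
\alpha=C\sqrt{\frac{n\vee t}{d}}.
\]
With probability at least $1-e^{-t}$, for all $1\le m\le n$ and all $\theta\in\Reals^d$,
\begin{align}
B(\theta)^2&\le2\tau_m\Big(\frac{\tau_m}{\lambda_m}\|\theta\|^2+\|P_{>m}\theta\|^2\Big),\label{eq:fsbias}\\
V&\le\sigma^2\Big(\frac{2m}{n}+\frac{m\tau_m+n\lambda_{m+1}}{(1-\alpha)d\lambda_d}\Big)\qquad\text{if }\alpha<1.\label{eq:fsvar}
\end{align}
\end{theorem}

\begin{remark}
No spectral gap appears in these bounds. We check in Section~\ref{sec:gaps} that they imply Theorem~2 of \citet{MN}.
\end{remark}

\section{Discussion}\label{sec:disc}

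Nothing in this section is used in the proofs.

\subsection{Comparison with earlier proofs}

\citet{MN} expand the bias and the variance in sample and population eigenprojectors. They then need estimates for the spiked and the non-spiked sample eigenvalues, a two-sided bound on $\hat\Sigma-\Sigma$, a perturbation inequality for projectors, and the Bai--Yin law.

\citet{TB} already avoid eigenprojectors. They express the estimator through the Gram matrix of the non-spiked features. The resulting bound involves both extreme eigenvalues of that matrix, both extreme singular values of the whitened spiked block, and several further random quantities, all of which must be estimated. \citet{LS} also use two-sided control of the two blocks, relying on the Dvoretzky--Milman theorem for the non-spiked one.

Here the design is never split into blocks, and it is only bounded from below. This matters most under the hypothesis of Theorem~\ref{thm:as}. With four moments, an almost-sure upper bound on the largest singular value is a substantial result, whereas lower bounds hold with exponentially high probability by a half-page argument. The price is paid outside the spike model: when the non-spiked eigenvalues are far from comparable, the bounds of Tsigler and Bartlett can be much sharper than Theorem~\ref{thm:fs}.

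\subsection{Two conventions in the original statement}\label{sec:conv}

First, Theorem~1 of \citet{MN} quantifies over a constant $L>0$ that is absent from their definition of $\cA$. We read it as the constraint $\|\theta\|\ge L$. The last assertion needs some such constraint, since $V$ does not change when $\theta$ is scaled towards zero. The bounds \eqref{eq:asbias} and \eqref{eq:asvar} do not depend on this reading.

Second, they take $\lambda_1\asymp\lambda_{\bar m}$ to be part of the HDLSS assumption, and use it in their Section~4.4. Theorem~\ref{thm:as} holds without it, but the rate must then be written with $\lambda_{\bar m}$. To see this, let $\theta=u_{\bar m}$, $\X'=\X P_{>\bar m}$ and $w=(\X')^\dagger\X\theta$. Proposition~\ref{pro:tail}, applied to the last $d-\bar m$ columns of $\Z$, gives $\X'(\X')^T\succeq\frac12d\lambda_dI$ with probability tending to one. On this event $w\perp\theta$, $\theta-w\in\ker\X$, and $\|w\|^2\le2\|\X\theta\|^2/(d\lambda_d)=O_{\PP}(1/\eps_n)$. Hence
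\[
\frac{B(\theta)^2}{\Var(X_1^T\theta)}\ge(\theta^T\Pi\theta)^2\ge\frac1{(1+\|w\|^2)^2},
\]
so the order $\eps_n^2$ is attained when $\delta=0$. For $\bar m=2$, $\lambda_1=d$ and $\lambda_2=d/\sqrt n$ this order is $1/n$, while the rate written with $\lambda_1$ would be $1/n^2$.

\subsection{Comparison with the spectral gap bounds}\label{sec:gaps}

Let $\bar G_j$ be the distance from $\lambda_j$ to the nearest other eigenvalue, and set
\begin{gather*}
\cG_m(a)=\sum_{j\le m}\frac{\lambda_j^a}{\bar G_j},\qquad
x=\frac{d\lambda_{m+1}}{n\lambda_1},\qquad \rho=n(\sqrt x\vee x),\\
\zeta=\frac{m\vee\rho^2\vee t}{n},\qquad
\Delta=C\sqrt{\frac{m\vee t}{n}}\vee\rho .
\end{gather*}
Theorem~2 of \citet{MN} concerns sub-gaussian entries with variance proxy $\nu$, for which one can take $\kappa=16\nu^2$. It asserts that with probability at least $1-e^{-t}$, for all $m\le n$ and all $\theta$,
\begin{align*}
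B(\theta)^2&\le2\big(\lambda_{m+1}+C\lambda_1^2\cG_m(\tfrac12)^2\zeta\big)
\big(C\lambda_1^2\cG_m(0)^2\zeta\|\theta\|^2+\|P_{>m}\theta\|^2\big),\\
V&\le\sigma^2\Big(\frac{M}{n}+\frac{2m\lambda_1\cG_m(1)\Delta+n\lambda_{m+1}}{(1-\alpha)d\lambda_d}\Big),
\end{align*}
where $M$ is an explicit quantity that is at least $2m$. As in their proof, the first bound is on the squared bias, $C$ may depend on $\nu$, and the second bound is meant for $\alpha<1$.

Since $\bar G_j\le\lambda_j$, we have $\cG_m(\frac12)^2\ge1/\lambda_1$, $\cG_m(0)^2\ge1/(\lambda_1\lambda_m)$ and $\cG_m(1)\ge1$. The bias bound therefore follows from \eqref{eq:fsbias} and $\tau_m\le C\lambda_1\eta_m\le C\lambda_1\zeta$. The variance bound follows from \eqref{eq:fsvar} once $\tau_m\le\lambda_1\Delta$. For $n\le C$ this holds because $\Delta\ge1$. For $n>C$ it holds because $\tau_m/\lambda_1\le\sqrt{C\eta_m}\le\Delta$.

\section{Proofs}\label{sec:proofs}

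\subsection{Preliminaries}

The design enters only through the two inequalities
\begin{align}
\Sigma&\preceq2\hat\Sigma+\tau I_d,\label{eq:R}\\
\X\X^T&\succeq\mu I_n.\label{eq:C}
\end{align}
Both come from the next proposition, whose proof is in Appendix~\ref{app}.

\begin{proposition}\label{pro:tail}
Let $x_1,\dots,x_N$ be i.i.d.\ random vectors in $\Reals^p$ such that $S=\EE[x_1x_1^T]\preceq I$ and $\EE\langle x_1,w\rangle^4\le\kappa(w^TSw)^2$ for all $w$. Let $\hat S=N^{-1}\sum_ix_ix_i^T$. For any positive $r\ge\Tr S$, with probability at least $1-2e^{-r}$,
\[
S-\hat S\preceq15\sqrt{\kappa r/N}\;I.
\]
\end{proposition}

\begin{lemma}[Rows and columns]\label{lem:design}
Let Assumption~\ref{ass:design} hold, and put $c=1/(1800\kappa)$ and $k=\lfloor cn\rfloor$.
\begin{enumerate}
\item With probability at least $1-2e^{-2cn}$, \eqref{eq:R} holds with $\tau=d\lambda_{k+1}/(cn)$.
\item For $r\ge n$, with probability at least $1-2e^{-r}$, \eqref{eq:C} holds with $\mu=d\lambda_d(1-15\sqrt{\kappa r/d})$.
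\end{enumerate}
\end{lemma}

\begin{proof}
If $z$ is a row or a column of $\Z$, then
\[
\EE\langle z,w\rangle^4\le\kappa\sum_jw_j^4+3\sum_{j\ne l}w_j^2w_l^2\le\kappa\|w\|^4.
\]
So every linear image of $z$ satisfies the fourth moment condition of Proposition~\ref{pro:tail}.

For item 1, take $x_i=(\Sigma+\tau I)^{-1/2}X_i$, $N=n$ and $r=2cn$. Then $S\preceq I$ and
\[
\Tr S=\sum_{j}\frac{\lambda_j}{\lambda_j+\tau}\le k+\frac{d\lambda_{k+1}}{\tau}\le r .
\]
As $15\sqrt{2\kappa c}=\frac12$, the conclusion reads $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+\tau I)$, which is \eqref{eq:R}.

For item 2, let the $x_i$ be the $N=d$ columns of $\Z$. Then $S=I_n$, and $\X\X^T=\Z\Lambda\Z^T\succeq d\lambda_d\hat S$.
\end{proof}

\subsection{Upper bound on the bias}

\begin{lemma}[Bias]\label{lem:bias}
If \eqref{eq:R} holds with $\tau>0$, then for all $1\le m\le n$ and all $\theta$,
\[
B(\theta)^2\le2\tau\Big(\frac{\tau}{\lambda_m}\|\theta\|^2+\|P_{>m}\theta\|^2\Big).
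\]
\end{lemma}

\begin{proof}
Since $\hat\Sigma\Pi=0$, \eqref{eq:R} gives $\Pi\Sigma\Pi\preceq\tau I$. Thus $\Sigma^{1/2}\Pi$ and its transpose $\Pi\Sigma^{1/2}$ have norm at most $\sqrt\tau$. Using each once, together with $\Pi^2=\Pi$,
\begin{align*}
B(\theta)\le\sqrt\tau\,\|\Pi\theta\|
&\le\sqrt\tau\,\big(\|\Pi\Sigma^{1/2}\,\Sigma^{-1/2}P_{\le m}\theta\|+\|P_{>m}\theta\|\big)\\
&\le\sqrt\tau\,\big(\sqrt{\tau/\lambda_m}\,\|\theta\|+\|P_{>m}\theta\|\big).
\end{align*}
Squaring gives the claim.
\end{proof}

\subsection{Upper bound on the variance}

\begin{lemma}[Variance]\label{lem:var}
If \eqref{eq:R} and \eqref{eq:C} hold with $\tau,\mu>0$, then for all $1\le m\le n$,
\[
V\le\sigma^2\Big(\frac{2m}{n}+\frac{m\tau+n\lambda_{m+1}}{\mu}\Big).
\]
\end{lemma}

\begin{proof}
Let $W=\Sigma^{1/2}\X^\dagger$. By \eqref{eq:C}, $\X\X^\dagger=I_n$ and $\|\X^\dagger\|^2\le1/\mu$. Multiplying \eqref{eq:R} by $(\X^\dagger)^T$ on the left and $\X^\dagger$ on the right gives $\|W\|^2\le2/n+\tau/\mu$. The matrices $P_{\le m}W$ and $P_{>m}W$ have rank at most $m$ and $n$, so
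\[
\|W\|_F^2\le m\|P_{\le m}W\|^2+n\|P_{>m}W\|^2
\le m\Big(\frac2n+\frac\tau\mu\Big)+\frac{n\lambda_{m+1}}{\mu}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:as} and~\ref{thm:fs}}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Apply Lemma~\ref{lem:design} with $r=n$. The failure probabilities are summable, and $k\ge\bar m$ for large $n$. By the Borel--Cantelli lemma, almost surely for all large $n$, \eqref{eq:R} and \eqref{eq:C} hold with
\[
\tau=\frac{d\lambda_{\bar m+1}}{cn}=O\Big(\frac dn\Big),\qquad \mu=\frac{d\lambda_d}{2}\asymp d .
\]
Take $m=\bar m$. Lemma~\ref{lem:var} gives \eqref{eq:asvar}. For $\theta\in\cA(\bar m,\delta)$ we have $\Var(X_1^T\theta)\ge(1-\delta)\lambda_{\bar m}\|\theta\|^2$, so Lemma~\ref{lem:bias} gives
\[
\frac{B(\theta)^2}{\Var(X_1^T\theta)}\le\frac{2}{1-\delta}\,\frac{\tau}{\lambda_{\bar m}}\Big(\frac{\tau}{\lambda_{\bar m}}+\delta\Big).
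\]
This proves \eqref{eq:asbias}, because $\tau/\lambda_{\bar m}=O(\eps_n)$. Finally, if $\sigma^2=O(\lambda_{\bar m})$ then $V=o(\lambda_{\bar m})$, while $\Var(X_1^T\theta)\ge(1-\delta)L^2\lambda_{\bar m}$ when $\|\theta\|\ge L$. Together with \eqref{eq:asbias} and $\eps_n\to0$, this gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fs}]
By item 2 of Lemma~\ref{lem:design} with $r=3(n\vee t)\ge t+\log4$, inequality \eqref{eq:C} holds with $\mu=(1-\alpha)d\lambda_d$, except with probability at most $e^{-t}/2$.

If $C\eta_m\ge1$, then $\tau_m=\lambda_1$ and \eqref{eq:R} holds surely with $\tau=\tau_m$. If $C\eta_m<1$, then $m\vee t<cn/2$, since $C=2/c$. In that case $m\le k$, $\tau_m\ge d\lambda_{k+1}/(cn)$ and $2cn\ge t+\log4$. The event in item 1 then gives \eqref{eq:R} with $\tau=\tau_m$ for all such $m$ at once, and it fails with probability at most $e^{-t}/2$. Lemmas~\ref{lem:bias} and~\ref{lem:var} complete the proof.
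\end{proof}

\appendix

\section{Lower tail of the sample covariance matrix}\label{app}

The result and the method are known (Section~\ref{sec:related}). We give the whole argument, so that the theorems rest on no outside result about random matrices.

\begin{proof}[Proof of Proposition~\ref{pro:tail}]
Put $s=(\kappa rN)^{-1/2}$, $q(w)=w^TSw$, and
\begin{align*}
F(w)&=Nq(w)-N\kappa\,q(w)^2-\sum_i\log\big(1+\langle x_i,w\rangle^2\big),\\
H&=\sum_i\log\big(1+s\|x_i\|^2\big)-Ns\Tr S .
\end{align*}
Since $(1+y)^{-1}\le1-y+y^2$ for $y\ge0$, and $1+y\le e^y$ for all $y$, independence gives $\EE e^{F(w)}\le1$ for each $w$, and $\EE e^H\le1$. Let $\EE_g$ denote the average over $g\sim\mathcal N(0,sI)$ with the sample held fixed. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-r}$,
\[
\EE_ge^{F(g)}\le e^r\qquad\text{and}\qquad H\le r .
\]
Work on this event, and let $v$ be any vector with $\|v\|^2=sr$. Shifting the Gaussian density by $v$ and applying Jensen's inequality,
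\begin{equation}\label{eq:shift}
r\ge\log\EE_ge^{F(g)}=\log\EE_ge^{F(v+g)-\langle v,g\rangle/s-r/2}\ge\EE_gF(v+g)-\frac r2 .
\end{equation}

We take the three terms of $F(v+g)$ in turn. First, $\EE_gq(v+g)=q(v)+s\Tr S\le2sr$. Second, $q(v+g)$ is a sum of squares of Gaussian variables $\gamma$, and each satisfies $\EE\gamma^4\le3(\EE\gamma^2)^2$, whatever its mean. The triangle inequality in $L^2$ therefore gives
\[
N\kappa\,\EE_g\big[q(v+g)^2\big]\le3N\kappa(2sr)^2=12r .
\]
Third, by concavity of the logarithm,
\[
\EE_g\log\big(1+\langle x_i,v+g\rangle^2\big)
\le\log\big(1+\langle x_i,v\rangle^2+s\|x_i\|^2\big)
\le\langle x_i,v\rangle^2+\log\big(1+s\|x_i\|^2\big).
\]
Together these give $\EE_gF(v+g)\ge Nv^T(S-\hat S)v-12r-H$. By \eqref{eq:shift} and $H\le r$,
\[
v^T(S-\hat S)v\le\frac{15r}{N}=15\sqrt{\frac{\kappa r}{N}}\,\|v\|^2 .
\]
The event does not depend on $v$, so the claim follows by homogeneity.
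\end{proof}

\end{document}
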